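\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\cA{\mathcal{A}}
\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\rH{\mathrm{H}}
\def\rR{\mathrm{R}}
\def\rS{\mathrm{S}}
\def\sX{\mathsf{X}}
\def\sA{\mathsf{A}}
\def\sC{\mathsf{C}}
\def\sK{\mathsf{K}}
\def\sN{\mathsf{N}}
\def\ii{\mathrm{i}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand*\der{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Rea}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Switching acts as friction: optimal rates \\ for switching Hamiltonian Monte Carlo}
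\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Switching Hamiltonian Monte Carlo samples from a mixture by following the Hamiltonian flow of one component at a time. We determine how its speed depends on the switching rates. For regular mixtures in which the regime carries non-degenerate Fisher information of order $L$ about the position, we prove that fast switching at rate $\eta$ is equivalent to a friction $L/\eta$: the relaxation time agrees with that of kinetic Langevin dynamics on the mixture, and a similar statement holds for the asymptotic variance of each observable. The constants do not depend on the dimension, the number of components or the barrier heights. Neither convexity nor velocity refreshment is required. For log-concave targets this identifies the optimal switching rate, at which switching alone gives the best possible order of relaxation time. For arbitrary mixtures, we show that no bounded switching rule beats the data augmentation Gibbs sampler per unit of switching rate, and we give conditions under which heat-bath rates attain this bound. For finite Gaussian mixtures with a common covariance, we decide when there is a spectral gap without refreshment.
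\end{abstract}

{\small\noindent\textbf{\textit{AMS subject classifications.}} 65C05, 60J25, 35H10, 47D07}

\section{Introduction}

Mixture distributions arise whenever a model contains a latent label. A sampler can sum the label out, or it can carry the label along and use the force of a single component. The second route was taken for overdamped Langevin dynamics by Tretyakov \cite{Tre25}, and for randomized Hamiltonian Monte Carlo \cite{BS17} by Sharma \cite{Sha26}. The latter paper proves geometric ergodicity and constructs second-order integrators. It leaves open how the switching rates should be chosen.

For reversible dynamics the answer is to switch as fast as one can afford \cite{Pes73}, and the same principle underlies the infinite-switching methods of \cite{DLPD12,MLLV19}. The kinetic answer is different. Our contributions are the following.
\begin{itemize}
\item[(i)] For mixtures with non-degenerate Fisher information of order $L$, we compare switching at rate $\eta$ with kinetic Langevin dynamics at friction $L/\eta$. The comparison is two-sided and dimension-free, and it allows multimodal targets (Theorem~\ref{thm_equiv}). If the mixture is log-concave with Poincar\'e constant $C_P$, the relaxation time satisfies
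\begin{equation}\label{eq_intro}
T\asymp \frac1\Gamma+\Gamma\,C_P,\qquad \Gamma=\lambda+\frac L\eta ,
\end{equation}
where $\lambda\ge0$ is the refreshment rate (Corollary~\ref{cor_formula} gives the range of parameters). So refreshment can be dropped, and the best rate is then of order $L\sqrt{C_P}$. Much faster switching makes the sampler slower.
\item[(ii)] For every mixture and all rates bounded by $\eta$, we prove $T\ge 1/(3\eta\gamma)$, where $\gamma$ is the spectral gap of the Gibbs sampler. We show that heat-bath rates are optimal up to constants in two settings, one of which covers all finite Gaussian mixtures (Theorem~\ref{thm_opt}).
\item[(iii)] Finite Gaussian mixtures have degenerate Fisher information in the tails, so (i) does not apply to them. When the covariance is common, we prove that switching alone gives a spectral gap if and only if a Kalman rank condition holds (Theorem~\ref{thm_gauss}).
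\end{itemize}

That a fast hidden variable produces friction is a familiar formal computation in chemical physics \cite{DNS15}, and the link with Fisher information appears in \cite{SC12}. Limit theorems and convergence rates for the related generalized Langevin equation are given in \cite{OP11,PSV21}. A limit theorem on bounded time intervals cannot give (i), because $T$ may be exponentially large in the barrier height. Ergodicity of randomly switched flows under bracket conditions is proved in \cite{BH12,BLMZ15}, without dimension-free rates. The right-hand side of \eqref{eq_intro} is known for dynamics with noise in the velocity \cite{CLW23,LW22,EL24}. Entropic results for randomized Hamiltonian Monte Carlo are in \cite{MW26,MSWW26}, and \cite{EL26} treats switching flows on a torus whose velocity is resampled directly. In our setting with $\lambda=0$, no noise acts on position or velocity. The main tool for handling this is a hypoelliptic estimate with dimension-free constants, which may be useful elsewhere.

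We write $(a\cdot b)$ for the scalar product, $M:M'$ for the entrywise scalar product of matrices, $|\cdot|$ for the corresponding norms, and $\|\cdot\|_{\rm op}$ for the operator norm. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to complex $L^2$ spaces of scalar or tensor fields, a star denotes the adjoint in these spaces, and $\ii$ is the imaginary unit. A function is centered if it has mean zero. A test function or field is smooth and compactly supported on $\R^{2d}$. We write $A\asymp B$ for $cB\le A\le CB$.

\section{Switching Hamiltonian Monte Carlo}

Let $\M$ be a set of at least two regimes, and consider the probability density
\[
\rho(x)=e^{-U(x)}=\sum_{i\in\M}e^{-U(x;i)},\qquad x\in\R^d .
\]
The weights are absorbed in the potentials. In \cite{Sha26} the set $\M$ is finite. We also allow a standard $\sigma$-finite measure space, and then sums over $\M$ mean integrals. Throughout, $U$ and the $U(\cdot\,;i)$ are smooth, and each $U(\cdot\,;i)$ has bounded Hessian. The Poincar\'e constant of $\rho$ is $C_P\in(0,\infty]$.

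Given $x$, the regime has law $p_i(x)=e^{U(x)-U(x;i)}$. Let $\Pi$ denote the average over this law, and let $\Pi_v$ denote the average over $v\sim\mathcal N(0,I_d)$. The score and the Fisher information are
\[
s(x;i)=\nabla\log p_i(x)=\nabla U(x)-\nabla U(x;i),\qquad J(x)=\Pi(ss^\top).
\]

In regime $i$, the process follows $\dot X=V$, $\dot V=-\nabla U(X;i)$. At rate $\lambda\ge0$ the velocity is replaced by $\cos(\phi)V+\sin(\phi)\xi$, where $\xi\sim\mathcal N(0,I_d)$ and $\phi\in(0,\pi/2]$. Call this refreshment kernel $\mathcal R$. The regime jumps from $i$ to $j\ne i$ at a measurable rate $\q_{ij}(x)$. With $\q_i=\sum_{j\neq i}\q_{ij}$, we require
\begin{equation}\label{eq_balance}
\bar\q:=\sup_{x,i}\q_i(x)<\infty,\qquad \sum_{j\ne i}p_j\q_{ji}=p_i\q_i .
\end{equation}
Detailed balance is not needed. Put $\bar\mu=\rho\otimes\mathcal N(0,I_d)$. The measure $\mu(\der x\der v,i)=p_i(x)\bar\mu(\der x\der v)$ is invariant, and we regard $L^2(\bar\mu)$ as a subspace of $L^2(\mu)$. The generator is $\cA=\rH-\rR+\rS$, where
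\begin{gather*}
\rH=\cH+(s\cdot\nabla_v),\qquad \cH=(v\cdot\nabla_x)-(\nabla U\cdot\nabla_v),\\
\rR=\lambda(I-\mathcal R),\qquad (\rS f)_i=\sum_{j\ne i}\q_{ij}(f_j-f_i).
\end{gather*}
Here $\rH$ is the skew-adjoint generator of the Hamiltonian flows of the components. The operators $\rR$ and $\rS$ are bounded, and $\Pi\rS=0$. The Dirichlet form is
\[
\cD(f)=-\Rea\ip{\cA f}{f}=\ip{\rR f}{f}+\int\cD_x(f)\der\bar\mu,\qquad
\cD_x(w)=\frac12\sum_{i\ne j}p_i\q_{ij}|w_j-w_i|^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_sector}
\Pi|\rS w|^2\le 2\bar\q\,\cD_x(w).
\end{equation}

We measure speed by the relaxation time
\[
T=\inf\{t\ge 0:\ \|e^{t\cA}f\|\le e^{-1}\|f\|\text{ for all centered }f\in L^2(\mu)\}.
\]
If $T<\infty$, the ergodic average of a real centered observable $\varphi$ has asymptotic variance $\sigma^2(\varphi)=-2\ip{\cA^{-1}\varphi}{\varphi}$.

The next two assumptions involve constants $L>0$, $\kappa\ge1$ and $\eta>0$. They are used only where stated.

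\begin{assumption}\label{as_mix}
For all $x$, all $i$ and all $d\times d$ matrices $M$,
\[
\|\nabla^2U(x;i)\|_{\rm op}\le L,\qquad \frac L\kappa I_d\preceq J(x)\preceq L I_d,\qquad
\Pi\Big|M:\frac{\nabla^2p}{p}\Big|^2\le L^2|M|^2 .
\]
\end{assumption}

\begin{assumption}\label{as_rate}
For all $x$, all real $w\in L^2(p(x))$ and all unit vectors $e$,
\[
\cD_x(w)\ge\eta\,\Pi|w-\Pi w|^2,\qquad \big|\Pi\big((e\cdot s)\,\rS w\big)\big|^2\le2\kappa\eta L\,\cD_x(w).
\]
\end{assumption}

Assumption~\ref{as_mix} is local in $x$, so it restricts neither the number nor the depth of the modes. Section~\ref{sec_ex} verifies it, with absolute constants, for a continuous and a finite family of mixtures.

\section{Switching rules and reference dynamics}

\subsection{Switching rules}\label{sec_rules}
The \emph{heat-bath rates} are $\q_{ij}=\eta p_j$, that is, $\rS=\eta(\Pi-I)$. They have $\bar\q\le\eta$ and satisfy Assumption~\ref{as_rate} whenever $J\preceq LI_d$. More generally, by \eqref{eq_sector}, the second part of Assumption~\ref{as_rate} holds if $J\preceq LI_d$ and $\bar\q\le\kappa\eta$.

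The assumption also covers a regime made of many conditionally independent labels, each resampled at rate $\eta$. The first part is then the Efron--Stein inequality. The second holds because $\rS$ is symmetric and $\rS s=-\eta s$.

\subsection{Kinetic Langevin dynamics}
Our first reference process lives on $\R^{2d}$ and uses the force of the whole mixture. It has friction $L/\eta$ and the same refreshments as before. With $\nabla_v^*b=(v\cdot b)-\operatorname{div}_vb$, its generator and Dirichlet form are
\[
\cL=\cH-\frac L\eta\nabla_v^*\nabla_v-\rR,\qquad \cE(u)=\frac L\eta\|\nabla_vu\|^2+\ip{\rR u}{u}.
\]
For $\lambda=0$ this is the usual kinetic Langevin dynamics. Test functions form a core for $\cL$ in $L^2(\bar\mu)$ \cite[Proposition~5.5]{HN05}. Hence $\cE(\psi)=-\Rea\ip{\cL\psi}{\psi}$ on $\Dom\cL$. We write $T_*$ and $\sigma_*^2$ for its relaxation time and asymptotic variance, and we put $\Gamma=\lambda+L/\eta$.

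\subsection{The Gibbs sampler}
Our second reference process is the data augmentation Gibbs sampler, which alternates exact draws of $i$ given $x$ and of $x$ given $i$. Its spectral gap is one minus the squared maximal correlation of $x$ and $i$ \cite{LWK94}:
\begin{equation}\label{eq_gamma}
\gamma=\inf_{w=w(i)}\frac{\|w-\Pi w\|^2}{\operatorname{Var}w}=\inf_{G=G(x)}\frac{\mathbb E\operatorname{Var}(G\mid i)}{\operatorname{Var}G}\le1 .
\end{equation}
If every component has Poincar\'e constant at most $\tau^2$, the second expression gives
\begin{equation}\label{eq_gammaCP}
\gamma\le\tau^2/C_P .
\end{equation}

\section{Main Results}

\begin{theorem}[Switching acts as friction]\label{thm_equiv}
Let Assumptions~\ref{as_mix}--\ref{as_rate} hold, and let $\eta\ge\max(\sqrt L,\lambda)$. Then
\[
T\asymp T_* .
\]
If these times are finite, every real centered $\varphi\in L^2(\bar\mu)$ satisfies
\[
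\sigma^2(\varphi)+\frac{\|\varphi\|^2}{\eta}\ \asymp\ \sigma_*^2(\varphi)+\frac{\|\varphi\|^2}{\eta}.
\]
The constants depend only on $\kappa$. The case $\lambda=0$ is included.
\end{theorem}

The proof rests on two lemmas. Write $\cH_\omega=\cH-\ii\omega$ for $\omega\in\R$. The first lemma turns weak control of two derivatives into approximation by a regular function.

\begin{lemma}\label{lem_smooth}
Let $\|\nabla^2U\|_{\rm op}\le2$, $0<\delta\le1/6$ and $\omega\in\R$. Put $\|u\|_\delta=\|u\|+\delta\|\cH_\omega u\|+\delta\|\nabla_vu\|$. Suppose that $F\in L^2(\bar\mu)$ and $a>0$ satisfy
\begin{equation}\label{eq_weak}
\delta|\ip{F}{\cH_\omega u}|\le a\|u\|_\delta,\qquad \delta|\ip{F}{\nabla_v^*b}|\le a\|b\|_\delta
\end{equation}
for all test functions $u$ and test vector fields $b$. Then there is a test function $F_0$ with
\[
\|F-F_0\|+\delta\|\cH_\omega F_0\|+\delta\|\nabla_vF_0\|\le Ca,
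\]
where $C$ is an absolute constant.
\end{lemma}

The second lemma pairs a Poisson equation for one process with a Poisson equation for the other.

\begin{lemma}\label{lem_pair}
Under the hypotheses of Theorem~\ref{thm_equiv}, let $f\in\Dom\cA$, $\psi\in\Dom\cL$ and $\omega\in\R$. Put $g=(\cA-\ii\omega)f$ and $\varphi=(\cL-\ii\omega)\psi$. Then, with $C$ depending only on $\kappa$,
\[
|\ip g\psi+\ip f\varphi|^2\le C\Big(\cD(f)+\frac{\|g\|^2}\eta\Big)\Big(\cE(\psi)+\frac{\|\varphi\|^2}\eta\Big).
\]
\end{lemma}

The next theorem compares all switching rules with a given bound on the rates. It does not use Assumptions~\ref{as_mix}--\ref{as_rate}.

\begin{theorem}[Optimal switching rules]\label{thm_opt}
Let $\eta>0$. Below, $C$ depends only on $\phi$.
\begin{itemize}
\item[(i)] For every mixture, every $\lambda\ge0$, and all rates satisfying \eqref{eq_balance} with $\bar\q\le\eta$,
\[
T\ge\max\Big(\frac1{3\eta\gamma},\ \frac{\sqrt{C_P}}2\Big).
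\]
\item[(ii)] Suppose that every component is log-concave with Poincar\'e constant at most $\tau^2$, and that $\eta\le1/\tau$. Then the heat-bath rates with $\lambda=1/\tau$ give $T\le C/(\eta\gamma)$.
\item[(iii)] Suppose that $\M$ is finite, $U$ is convex, and $\kappa^{-1}LI_d\preceq\nabla^2U(\cdot\,;i)\preceq LI_d$. Then, for every $\eta$, the heat-bath rates with $\lambda=C_P^{-1/2}$ give $T\le C\big(\kappa/(\eta\gamma)+\sqrt{C_P}\big)$.
\end{itemize}
\end{theorem}

Under uniformization, $\eta T$ is the expected number of attempted switches per relaxation time. Part (i) says that momentum cannot bring this number below a third of the Gibbs relaxation time $1/\gamma$. Combining the two theorems gives explicit bounds.

\begin{corollary}\label{cor_formula}
Under the hypotheses of Theorem~\ref{thm_equiv}, let $C_P<\infty$ and $\nabla^2U\succeq-KI_d$ with $K\ge0$. (One can always take $K=2L$.) Then
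\begin{equation}\label{eq_formula}
c\Big(\frac1\Gamma+\Gamma C_P\Big)\le T\le C\Big(\frac{1+KC_P}\Gamma+\Gamma C_P\Big),\qquad\Gamma=\lambda+\frac L\eta .
\end{equation}
Suppose in addition that $\bar\q\le\kappa\eta$ and that every component has Poincar\'e constant at most $\kappa/L$. Then \eqref{eq_formula} and $T\asymp T_*$ hold for all $\eta>0$ and $\lambda\ge0$. The constants depend only on $\kappa$ and $\phi$.
\end{corollary}

Take $\lambda=0$. Then $T$ is finite exactly when $\rho$ satisfies a Poincar\'e inequality, and $T\ge c\eta/L$ diverges in the infinite-switching limit. If $U$ is convex, the rate
\[
\eta_{\rm opt}=L\sqrt{C_P}
\]
is in the range of Theorem~\ref{thm_equiv}, because $LC_P\ge1$ (see \eqref{eq_hess}). It gives $T\asymp\sqrt{C_P}$. By Theorem~\ref{thm_opt}(i), no choice of switching rates and refreshment improves this order.

Some non-degeneracy is needed when $\lambda=0$. For the most familiar finite mixtures, the exact condition is the following.

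\begin{theorem}[Finite Gaussian mixtures]\label{thm_gauss}
Let $\M$ be finite and $U(x;i)=\frac12\big((x-a_i)\cdot P(x-a_i)\big)+c_i$ with $P\succ0$. Use the heat-bath rates and $\lambda=0$. Put
\[
\mathcal K=\operatorname{span}\{P^k(a_j-a_i):k\ge0,\ i,j\in\M\}.
\]
If $\mathcal K\ne\R^d$, the process is not ergodic. If $\mathcal K=\R^d$, then $T\asymp\eta+1/\eta$ for all $\eta>0$, with constants depending on the mixture.
\end{theorem}

Let us compare the method with earlier ones. The hypocoercive arguments of \cite{DMS15,BFLS22,CLW23} use noise in the velocity to bound $f-\Pi_vf$, and then use transport to bound $\Pi_vf$. Lemma~\ref{lem_hydro} below is a version of their second step. The first step is unavailable for $\lambda=0$, since $\cD$ then vanishes on every function of $(x,v)$. Lemma~\ref{lem_smooth} replaces it. That lemma is dual to a maximal hypoelliptic estimate. Local estimates of this kind are classical \cite{RS76}, and the commutator technique is the one used in \cite{HN05}. Here we need a global estimate that is uniform in $d$ and $\omega$ and has no zero-order term.

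For non-convex targets, the upper and lower bounds in \eqref{eq_formula} need not match. Lemma~\ref{lem_pair} avoids this loss, because it compares the two processes without estimating either relaxation time.

In Theorem~\ref{thm_opt}, the bound $\sqrt{C_P}/2$ is the lower bound for lifts from \cite{EL24}. A related obstruction to acceleration for random-scan coordinate updates is given in \cite[Section~6.1]{AG}. Part (ii) is a kinetic counterpart of the decomposition bounds in \cite{JSTV04}.

\section{Proofs}

\subsection{Preliminary lemmas}
We use the standard Gaussian inequalities
\begin{equation}\label{eq_gauss}
\|u-\Pi_vu\|\le\|\nabla_vu\|,\qquad\|\nabla_v^*b\|^2\le\|\nabla_vb\|^2+\|b\|^2,\qquad\|\nabla_v^2u\|\le\|\nabla_v^*\nabla_vu\| .
\end{equation}
The kernel $\mathcal R$ multiplies Hermite polynomials of degree $k$ by $\cos^k\phi$. Therefore
\begin{equation}\label{eq_R}
\begin{gathered}
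(1-\cos\phi)\lambda(I-\Pi_v)\preceq\rR\preceq\lambda(I-\Pi_v),\\
(1-\cos\phi)\Gamma\|u-\Pi_vu\|^2\le\cE(u)\le\Gamma\|\nabla_vu\|^2 .
\end{gathered}
\end{equation}
Let $\chi_n=\chi(n^{-1}\log(1+|x|^2+|v|^2))$, where $\chi$ is a smooth cutoff equal to one near zero. If $\nabla U$ is Lipschitz, then $\cH\chi_n$ and $\nabla_v\chi_n$ tend to zero uniformly. In that case the weak formulations in Lemmas~\ref{lem_transport} and~\ref{lem_hydro} extend from test functions to smooth $u$ with $u,\cH u,\nabla_vu\in L^2$.

\begin{lemma}\label{lem_res}
Let $\mathcal G$ be $\cA$ or $\cL$, with relaxation time $T_{\mathcal G}$.
\begin{itemize}
\item[(a)] If $\|(\mathcal G-\ii\omega)f\|\ge\varepsilon\|f\|$ for all $\omega\in\R$ and centered $f\in\Dom\mathcal G$, then $T_{\mathcal G}\le3/\varepsilon$.
\item[(b)] If $T_{\mathcal G}<\infty$, then $\mathcal G-\ii\omega$ has an inverse of norm at most $2T_{\mathcal G}$ on centered functions.
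\item[(c)] If $w$ is centered, $\|w\|=1$, and $|\ip{\mathcal Gf}w|^2\le-\beta\Rea\ip{\mathcal Gf}f$ for all $f\in\Dom\mathcal G$, then $T_{\mathcal G}\ge2/(3\beta)$.
\item[(d)] $T_{\mathcal G}\ge\sqrt{C_P}/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Wei's theorem \cite[Theorem~1.3]{Wei21} states that, for the generator of a contraction semigroup on a Hilbert space, the hypothesis of (a) implies $\|e^{t\mathcal G}\|_{\rm op}\le e^{\pi/2-\varepsilon t}$. Apply it on centered functions. For (b), the inverse is $-\int_0^\infty e^{-\ii\omega t}e^{t\mathcal G}\der t$.

For (c), let $f_t=e^{t\mathcal G}f_0$ with $f_0\in\Dom\mathcal G$. We have $-\int_0^\infty\Rea\ip{\mathcal Gf_t}{f_t}\der t\le\|f_0\|^2/2$, so $|\ip{f_t-f_0}w|\le\sqrt{\beta t/2}\,\|f_0\|$. Letting $f_0\to w$ gives $T_{\mathcal G}\ge2(1-e^{-1})^2/\beta$.

For (d), let $G(x)$ be smooth, centered and constant outside a compact set. Then $\mathcal GG=(v\cdot\nabla G)$, so $\|e^{t\mathcal G}G-G\|\le t\|\nabla G\|$. Optimize over $G$.
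\end{proof}

\begin{lemma}\label{lem_transport}
Suppose that $J\preceq LI_d$ and that the first part of Assumption~\ref{as_rate} holds. For $f\in\Dom\cA$, put $g=(\cA-\ii\omega)f$, $F=\Pi f$ and $r=f-F$. Then
\begin{gather}
\eta\|r\|^2+\ip{\rR f}f\le\cD(f)\le\|f\|\|g\|,\label{eq_diss}\\
|\ip F{\cH_\omega u}+\ip gu|^2\le\cD(f)\,\cE(u)\label{eq_transport}
\end{gather}
for all test functions $u$. Similarly, if $\varphi=(\cL-\ii\omega)\psi$, then $\cE(\psi)\le\|\psi\|\|\varphi\|$, and \eqref{eq_transport} holds with $\psi,\varphi,\cE(\psi)$ in place of $F,g,\cD(f)$.
\end{lemma}

\begin{proof}
The bounds \eqref{eq_diss} follow from $\cD(f)=-\Rea\ip gf$. Since $\rH-\ii\omega$ is skew-adjoint, $\Pi s=0$ and $\Pi\rS=0$, we have
\[
\ip F{\cH_\omega u}+\ip gu=-\ip r{(s\cdot\nabla_vu)}-\ip{\rR f}u .
\]
Now use $\|(s\cdot\nabla_vu)\|^2\le L\|\nabla_vu\|^2$ and Cauchy--Schwarz. For $\cL$, the right-hand side is minus the sesquilinear form of $\cE$, evaluated at $(\psi,u)$.
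\end{proof}

\begin{lemma}\label{lem_hydro}
Let $U$ have bounded Hessian, $\nabla^2U\succeq-KI_d$ with $K\ge0$, and $C_P<\infty$. Suppose that $F,G\in L^2(\bar\mu)$ satisfy $|\ip F{\cH_\omega u}+\ip Gu|\le\theta\|\nabla_vu\|$ for all test functions $u$. Then, with an absolute constant $C$,
\[
\|F-\bar\mu(F)\|^2\le C\big((1+KC_P)\|F-\Pi_vF\|^2+C_P\|G\|^2+C_P\theta^2\big).
\]
\end{lemma}

\begin{proof}
Let $w(x)$ be smooth, centered and constant outside a compact set. Put $z=(\omega^2+\nabla_x^*\nabla_x)w$. Such $z$ are dense among centered functions in $L^2(\rho)$, since $\nabla_x^*\nabla_x$ is essentially self-adjoint and has a spectral gap.

Take $u=\cH_\omega w=(v\cdot\nabla w)-\ii\omega w$. Then $\|\nabla_vu\|^2\le\|u\|^2=\ip zw\le C_P\|z\|^2$, and
\[
\cH_\omega u=-z+\zeta,\qquad \zeta=\nabla^2w:(vv^\top-I_d)-2\ii\omega(v\cdot\nabla w),\qquad\Pi_v\zeta=0 .
\]
Bochner's formula gives
\[
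\|\zeta\|^2=2\|\nabla^2w\|^2+4\omega^2\|\nabla w\|^2\le2(1+KC_P)\|z\|^2 .
\]
Also $|\ip Fz|\le\|F-\Pi_vF\|\|\zeta\|+(\|G\|+\theta)\sqrt{C_P}\|z\|$. Taking the supremum over $z$ bounds $\|\Pi_vF-\bar\mu(F)\|$ and proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_equiv}}

\begin{proof}[Proof of Lemma~\ref{lem_smooth}]
Set
\[
\sX=\delta\cH_\omega,\qquad\sA=\delta\nabla_v,\qquad\sC=\delta^2\nabla_x,\qquad\sK=\delta^2\nabla^2U .
\]
Then $\sX$ is skew-symmetric, $\|\sK\|_{\rm op}\le1/18$, and
\begin{equation}\label{eq_comm}
\sA\sX-\sX\sA=\sC,\qquad\sC\sX-\sX\sC=-\sK\sA .
\end{equation}
Let $\sN=-\sX^2+\sA^*\sA$ and $[u]^2=\ip{\sN u}u=\|\sX u\|^2+\|\sA u\|^2$. The main point is the following claim.

\medskip\noindent\emph{Claim.} For every test function $u$,
\begin{equation}\label{eq_maximal}
\|\sX^2u\|+\|\sA\sX u\|+\|\sX\sA u\|+\|\sA^2u\|\le C(\|\sN u\|+[u]).
\end{equation}

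\noindent\emph{Step 1: reduction to $\sC u$.} By \eqref{eq_comm}, $\sA\sX^2=\sX(\sA\sX+\sC)-\sK\sA$ and $\sX\sA=\sA\sX-\sC$. Expanding the square therefore gives
\begin{equation}\label{eq_square}
\|\sN u\|^2=\|\sX^2u\|^2+\|\sA^*\sA u\|^2+2\|\sA\sX u\|^2-2\|\sC u\|^2+2\ip{\sK\sA u}{\sA u}.
\end{equation}
In view of \eqref{eq_gauss}, it suffices to bound $\|\sC u\|$ by the right-hand side of \eqref{eq_maximal}.

\medskip\noindent\emph{Step 2: half a derivative in $x$.} Let $\Lambda=(I+\sC^*\sC)^{1/2}$. It acts only on $x$, componentwise on tensor fields, and it commutes with $\sA$ and $\sA^*$. Put
\[
Q_1=\|\Lambda^{1/2}\sX u\|,\qquad Q_2=\|\Lambda^{1/2}\sA u\|,\qquad Q^2=Q_1^2+Q_2^2\ge[u]^2 .
\]
We have $\|\sC y\|\le\|\Lambda y\|$. Bochner's formula gives $\|\sC^*b\|^2\le\|\sC b\|^2+2\delta^4\|b\|^2\le\|\Lambda b\|^2$. Interpolating these two bounds (the Heinz--Kato inequality \cite{Kat52}) yields
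\[
\|\Lambda^{-1/2}\sC y\|\le\|\Lambda^{1/2}y\| .
\]
Apply this to the components of $\sA u$ and use \eqref{eq_gauss}. We get $\|\Lambda^{-1/2}\sA^*\sC u\|\le Q_2+\|\sC u\|/6$. Hence, by \eqref{eq_comm},
\begin{align*}
\|\sC u\|^2&=\ip{\sX u}{\sA^*\sC u}+\ip{\sA u}{\sC\sX u}+\ip{\sA u}{\sK\sA u}\\
&\le2Q_1Q_2+\tfrac16Q\|\sC u\|+\tfrac1{18}Q^2 .
\end{align*}
This inequality and \eqref{eq_square} imply
\begin{equation}\label{eq_CQ}
\|\sC u\|\le2Q,\qquad\|\sA\sX u\|\le\|\sN u\|+3Q .
\end{equation}

\noindent\emph{Step 3: a bound on $Q$.} For a self-adjoint operator $M$, write $\mathfrak b_M(y,z)=\ip{\sX y}{Mz}+\ip{My}{\sX z}$. For test functions, $\mathfrak b_I=0$, and \eqref{eq_comm} gives
\begin{equation}\label{eq_b}
\mathfrak b_{\Lambda^2}(y,z)=-\ip{\sK\sA y}{\sC z}-\ip{\sC y}{\sK\sA z}.
\end{equation}
Both identities extend to the domain of $\sC^*\sC+\sA^*\sA$. Indeed, test functions form a core for this elliptic operator. Its graph norm controls $\Lambda^2y$ and $\sA\sC y$, and hence also $\cH y=\nabla_v^*\nabla_xy-\nabla_x^*\nabla_vy$. The resolvents $R_t=(t+\Lambda^2)^{-1}$ preserve this domain, so for test functions $w,u$,
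\[
\mathfrak b_{R_t}(w,u)=-\mathfrak b_{\Lambda^2}(R_tw,R_tu).
\]
Use $\Lambda=\pi^{-1}\int_0^\infty t^{-1/2}(I-tR_t)\der t$ and \eqref{eq_b} to obtain
\[
|\mathfrak b_\Lambda(w,u)|\le\frac1{18\pi}\int_0^\infty\sqrt t\,\big(\|R_t\sA w\|\|\sC R_tu\|+\|\sC R_tw\|\|R_t\sA u\|\big)\der t .
\]
Since $\int_0^\infty\sqrt t\,(t+m^2)^{-2}\der t=\pi/(2m)$, the spectral theorem gives
\[
\frac2\pi\int_0^\infty\sqrt t\,\|R_ty\|^2\der t\le\|y\|^2,\qquad
\frac2\pi\int_0^\infty\sqrt t\,\|\sC R_ty\|^2\der t\le\min\big(\|\sC y\|^2,\|\Lambda^{1/2}y\|^2\big).
\]
Take $w=\sX u$. By Cauchy--Schwarz and \eqref{eq_CQ},
\[
|\mathfrak b_\Lambda(\sX u,u)|\le\tfrac1{36}\big(\|\sA\sX u\|\|\sC u\|+Q^2\big)\le\tfrac1{36}\big(2Q\|\sN u\|+7Q^2\big).
\]
On the other hand, $Q^2=\ip{\sN u}{\Lambda u}+\mathfrak b_\Lambda(\sX u,u)$. As $\|(\Lambda-I)u\|\le\|\sC u\|\le2Q$, we also have $|\ip{\sN u}{\Lambda u}|\le[u]^2+2Q\|\sN u\|$. Thus $Q\le C(\|\sN u\|+[u])$, and the claim follows.

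\medskip\noindent\emph{Step 4: duality.} The operator $\sN$ is essentially self-adjoint on test functions. To see this, let $w\in L^2$ solve $(I+\sN)w=0$ in distributions. The fields $\partial_t+\cH$ and $\nabla_v$ satisfy H\"ormander's bracket condition. His theorem \cite{Hor67}, applied to $e^{-\ii\omega t}w$, shows that $w$ is smooth. Integration by parts then gives
\[
\|\chi_nw\|^2+[\chi_nw]^2=\delta^2\int|w|^2\big(|\cH\chi_n|^2+|\nabla_v\chi_n|^2\big)\der\bar\mu\longrightarrow0,
\]
so $w=0$.

By \eqref{eq_weak} and \eqref{eq_maximal}, test functions satisfy
\[
|\ip F{\sN u}|\le a(\|\sX u\|_\delta+\|\sA u\|_\delta)\le Ca(\|\sN u\|+[u]).
\]
The outer inequality extends to $u=(I+\sN)^{-1}F$. For this $u$ we have $\ip F{\sN u}=\|\sN u\|^2+[u]^2$ and $\sN u=F-u$. Hence $\|F-u\|+[u]\le Ca$. Choose a test function $F_0$ sufficiently close to $u$ in the graph norm of $\sN$.
\end{proof}

For the rest of this subsection, rescale position and time by $\sqrt L$, so that $L=1$. Write $B=\nabla^2p/p=\nabla s+ss^\top$. Differentiating $\sum_ip_i=1$ gives $\Pi s=0$ and $\Pi B=0$. For infinite $\M$, the moment bounds in Assumption~\ref{as_mix} and Fubini's theorem justify this, and \eqref{eq_dJ} below, in the weak sense. Consequently,
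\begin{equation}\label{eq_hess}
\nabla^2U=\Pi\nabla^2U(\cdot\,;i)-J,\qquad-2I_d\preceq\nabla^2U\preceq I_d,\qquad C_P\ge1 .
\end{equation}
The last bound follows from the Cram\'er--Rao inequality $\operatorname{Var}_\rho(x_1)\ge1$. The matrix
\[
D=\nabla s+J=\Pi\nabla^2U(\cdot\,;i)-\nabla^2U(\cdot\,;i)
\]
satisfies $\Pi D=0$ and $\|D\|_{\rm op}\le2$.

\begin{proof}[Proof of Lemma~\ref{lem_pair}]
\emph{Step 1: regularity produced by switching.} In this step $\eta>0$ and $\lambda\ge0$ are arbitrary. Put $\bar\eta=\max(1,\eta,\lambda)$ and $\delta=1/(6\bar\eta)$. Let $F=\Pi f$ and $r=f-F$, and fix any
\[
a>\sqrt{\cD(f)/\eta}+\|g\|/\bar\eta .
\]
We show that there is a test function $F_0$ with
\begin{equation}\label{eq_F0}
\|F-F_0\|+\bar\eta^{-1}\big(\|\cH_\omega F_0\|+\|\nabla_vF_0\|\big)\le Ca .
\end{equation}
By Lemma~\ref{lem_smooth}, it suffices to verify \eqref{eq_weak} with $Ca$ in place of $a$. The first inequality follows from \eqref{eq_transport}, because $\sqrt{\cE(u)}\le\eta^{-1/2}\|\nabla_vu\|+\sqrt\lambda\|u\|$ and $\delta\sqrt\lambda\le\eta^{-1/2}$.

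For the second, we test the equation against the score. For a test vector field $b$, direct differentiation gives
\[
(\rH-\ii\omega)(s\cdot b)=-\nabla_v^*(Jb)+\zeta,\qquad\zeta=(s\cdot\cH_\omega b)+B:\nabla_vb+\nabla_v^*(Db).
\]
We have $\Pi\zeta=0$. By Assumption~\ref{as_mix} and \eqref{eq_gauss}, $\|\zeta\|\le\|\cH_\omega b\|+3\|\nabla_vb\|+2\|b\|$. In particular $(s\cdot b)\in\Dom\rH$, and
\[
\ip F{\nabla_v^*(Jb)}=\ip r\zeta+\ip{g+\rR f-\rS f}{(s\cdot b)} .
\]
Here $\|r\|\le a$. By \eqref{eq_R} and Assumption~\ref{as_rate}, the last term is at most $C(\|g\|+\sqrt{\bar\eta\cD(f)})\|b\|$ in modulus. Therefore
\begin{equation}\label{eq_Jb}
\delta|\ip F{\nabla_v^*(Jb)}|\le Ca\|b\|_\delta .
\end{equation}

It remains to remove $J$. Differentiating its definition gives
\begin{equation}\label{eq_dJ}
\partial_lJ_{kn}=\Pi(s_kB_{ln}+D_{lk}s_n).
\end{equation}
For a vector $e$ and a matrix $M$, Cauchy--Schwarz and Assumption~\ref{as_mix} now yield
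\begin{equation}\label{eq_tensor}
\Big|\sum_{k,l,n}e_kM_{ln}\,\partial_lJ_{kn}\Big|=\big|\Pi\big((e\cdot s)(M:B)+(De\cdot Ms)\big)\big|\le3|e||M| .
\end{equation}
In $(v\cdot\nabla J)b$, write $v_l=\partial_{v_l}+\partial_{v_l}^*$. By \eqref{eq_tensor}, the first part has norm at most $3\|\nabla_vb\|$. The $k$-th component of the second part is $\nabla_v^*y^k$, where $y_l^k=\sum_n\partial_lJ_{kn}b_n$. Since $J$ is symmetric, \eqref{eq_tensor} also gives $\sum_k|y^k|^2\le9|b|^2$ and $\sum_k|\nabla_vy^k|^2\le9|\nabla_vb|^2$. So \eqref{eq_gauss} implies
\[
\|(v\cdot\nabla J)b\|\le6(\|b\|+\|\nabla_vb\|).
\]
We have $\cH_\omega(J^{-1}b)=J^{-1}\cH_\omega b-J^{-1}(v\cdot\nabla J)J^{-1}b$. It follows that $\|J^{-1}b\|_\delta\le C\kappa^2\|b\|_\delta$. By mollification, \eqref{eq_Jb} applies to the compactly supported Lipschitz field $J^{-1}b$. This proves the second inequality in \eqref{eq_weak}, and hence \eqref{eq_F0}.

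\medskip\noindent\emph{Step 2: pairing.} Now $\bar\eta=\eta$. Fix positive $E,E'$ with $E^2>\cD(f)+\|g\|^2/\eta$ and $E'^2>\cE(\psi)+\|\varphi\|^2/\eta$. By \eqref{eq_F0},
\begin{equation}\label{eq_E}
\sqrt\eta\,\|F-F_0\|+\eta^{-1/2}\|\cH_\omega F_0\|+\sqrt{\cE(F_0)}\le CE .
\end{equation}
For the last term we also used $\|\rR^{1/2}F_0\|\le\|\rR^{1/2}f\|+\sqrt\lambda\|F-F_0\|$ and $\lambda\le\eta$.

The function $\psi$ satisfies \eqref{eq_weak} with $a=CE'/\sqrt\eta$. The first inequality comes from Lemma~\ref{lem_transport}, and the second from $\|\nabla_v\psi\|\le\sqrt\eta E'$. So there is a test function $\psi_0$ satisfying \eqref{eq_E} with $\psi,\psi_0,E'$ in place of $F,F_0,E$. Write
\[
\ip g\psi+\ip{F_0}{\cH_\omega\psi_0}=\ip g{\psi-\psi_0}+\big(\ip g{\psi_0}+\ip F{\cH_\omega\psi_0}\big)-\ip{F-F_0}{\cH_\omega\psi_0}.
\]
By \eqref{eq_transport} and \eqref{eq_E}, each of the three terms is at most $CEE'$ in modulus. In the same way,
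\[
|\ip f\varphi+\ip{\cH_\omega F_0}{\psi_0}|\le CEE' .
\]
Add the two estimates. The terms containing $\cH_\omega$ cancel by skew-symmetry, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_equiv}]
We have $\eta\ge1$. By Lemma~\ref{lem_res}(d) and \eqref{eq_hess}, both $T$ and $T_*$ are at least $1/2$.

Suppose that $T_*<\infty$. Take a centered $f\in\Dom\cA$ with $\|f\|=1$, and put $g=(\cA-\ii\omega)f$ and $\varepsilon=\|g\|$. We show that $\varepsilon\ge c/T_*$, for which we may assume $\varepsilon\le1/2$. By \eqref{eq_diss}, $F=\Pi f$ satisfies $\|F\|^2\ge1/2$. Let $\psi=(\cL-\ii\omega)^{-1}F$. By Lemma~\ref{lem_res}(b), both $\|\psi\|$ and $\cE(\psi)$ are at most $2T_*$. Lemma~\ref{lem_pair} gives
\[
\tfrac12\le\|F\|^2\le2\varepsilon T_*+C\sqrt{\varepsilon T_*} .
\]
Hence $\varepsilon\ge c/T_*$, and Lemma~\ref{lem_res}(a) gives $T\le CT_*$.

Conversely, suppose that $T<\infty$. Take a centered $\psi\in\Dom\cL$ with $\|\psi\|=1$ and $\varepsilon=\|(\cL-\ii\omega)\psi\|\le1/2$. Lemma~\ref{lem_pair} with $f=(\cA-\ii\omega)^{-1}\psi$ gives $1\le2\varepsilon T+C\sqrt{\varepsilon T}$. Thus $T_*\le CT$.

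Finally, take $\omega=0$, $f=\cA^{-1}\varphi$ and $\psi=\cL^{-1}\varphi$. Then $\cD(f)=-\ip f\varphi=\sigma^2/2$ and $\cE(\psi)=-\ip\varphi\psi=\sigma_*^2/2$. Let $Y$ and $Y_*$ be the two sides of the asserted variance comparison. Lemma~\ref{lem_pair} gives $\sigma^2+\sigma_*^2\le C\sqrt{YY_*}$. Also $\|\varphi\|^2/\eta\le\sqrt{YY_*}$. Hence $Y+Y_*\le C\sqrt{YY_*}$, which implies $Y\asymp Y_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_opt}}

(i) Let $w$ be a centered function of the regime with $\|w\|=1$. Then $\rH w=\rR w=0$. Since $\Pi\rS=0$, inequality \eqref{eq_sector} gives
\[
|\ip{\cA f}w|^2=|\ip{\rS f}{w-\Pi w}|^2\le2\eta\|w-\Pi w\|^2\,\cD(f).
\]
Apply Lemma~\ref{lem_res}(c) and take the infimum in \eqref{eq_gamma}. The other bound is Lemma~\ref{lem_res}(d).

For the remaining parts, let $f\in\Dom\cA$ be centered with $\|f\|=1$. Use the notation $g,F,r$ of Lemma~\ref{lem_transport}, and put $\varepsilon=\|g\|$. The heat-bath rates satisfy \eqref{eq_diss}. By Lemma~\ref{lem_res}(a), it suffices to bound $\varepsilon$ from below.

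(ii) We have $(\rH-\ii\omega)f=g+\eta r+\rR f$. Apply Lemma~\ref{lem_hydro} to each component, with $K=0$, $G=(g+\eta r)_i$ and $\theta^2=\lambda\ip{\rR f_i}{f_i}$. Average over the regimes. For $w=\mathbb E_\mu[f\mid i]$ we get
\[
\|f-w\|^2\le C\big(\varepsilon/\lambda+\tau^2\varepsilon^2+\tau^2\eta\varepsilon+\tau^2\lambda\varepsilon\big)\le C\big(\varepsilon/\eta+\varepsilon^2/\eta^2\big).
\]
Moreover, $\sqrt\gamma\|w\|\le\|w-\Pi w\|\le\|r\|+\|f-w\|$. Since $\|w\|^2+\|f-w\|^2=1$, it follows that $\gamma\le C(\varepsilon/\eta+\varepsilon^2/\eta^2)$. Hence $\varepsilon\ge c\eta\gamma$.

(iii) We may assume $C_P<\infty$. The identity in \eqref{eq_hess} holds for any finite mixture, so convexity gives $J\preceq LI_d$ and $0\preceq\nabla^2U\preceq LI_d$. By \eqref{eq_transport} and \eqref{eq_R}, Lemma~\ref{lem_hydro} applies to $F$ with $G=\Pi g$ and $\theta^2=\Gamma\varepsilon$. Thus
\[
1=\|r\|^2+\|F\|^2\le C\big(\varepsilon/\eta+\varepsilon/\lambda+C_P\varepsilon^2+\Gamma C_P\varepsilon\big).
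\]
This gives $T\le C(\sqrt{C_P}+(1+LC_P)/\eta)$. Each component has Poincar\'e constant at most $\kappa/L$, so $LC_P\le\kappa/\gamma$ by \eqref{eq_gammaCP}. \qed

\subsection{Proof of Corollary~\ref{cor_formula}}

Take $L=1$. We first prove \eqref{eq_formula} for $T_*$, for all $\eta$ and $\lambda$. Let $\psi\in\Dom\cL$ be centered with $\|\psi\|=1$, and put $\varepsilon=\|(\cL-\ii\omega)\psi\|$. Lemmas~\ref{lem_transport} and~\ref{lem_hydro}, with \eqref{eq_R}, give
\[
1\le C\big((1+KC_P)\varepsilon/\Gamma+C_P\varepsilon^2+\Gamma C_P\varepsilon\big).
\]
The upper bound follows from Lemma~\ref{lem_res}(a), since $2\sqrt{C_P}\le\Gamma^{-1}+\Gamma C_P$.

For the lower bound we use Lemma~\ref{lem_res}(c) twice. The energy $u=U+|v|^2/2$ is in $L^2$, because the Poincar\'e inequality gives all moments of $|x|$. It satisfies $\cH u=0$, $\cE(u)\le\Gamma d$ and $\operatorname{Var}u\ge d/2$. So \eqref{eq_transport} with $\omega=0$ yields
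\begin{equation}\label{eq_energy}
T_*\ge1/(3\Gamma).
\end{equation}
For $G(x)$ as in the proof of Lemma~\ref{lem_res}(d),
\begin{equation}\label{eq_G}
|\ip{\cL\psi}G|=|\ip\psi{(v\cdot\nabla G)}|\le\|\psi-\Pi_v\psi\|\,\|\nabla G\| .
\end{equation}
Together with \eqref{eq_R}, this gives $T_*\ge c\Gamma C_P$. Theorem~\ref{thm_equiv} now proves the first assertion.

For the second assertion, it remains to consider $\eta<\max(1,\lambda)$. Then $\Gamma>1$. Taking $K=2$ and using $C_P\ge1$ shows that $T_*\asymp\Gamma C_P$. We prove the same for $T$.

Theorem~\ref{thm_opt}(i) and \eqref{eq_gammaCP} give $T\ge cC_P/\eta$. Inequality \eqref{eq_G} also holds for $\cA$, and gives $T\ge c\lambda C_P$. So $T\ge c\Gamma C_P$.

For the upper bound, take $f,F,r,\varepsilon$ as in the preceding subsection. We claim that
\[
\|F-\Pi_vF\|^2\le C(\Gamma\varepsilon+\varepsilon^2).
\]
If $\lambda\ge1$, this follows from \eqref{eq_R} and \eqref{eq_diss}. Otherwise $\bar\eta=1$, and it follows from \eqref{eq_F0} and $\|F-\Pi_vF\|\le\|F-F_0\|+\|\nabla_vF_0\|$. Lemma~\ref{lem_hydro} now gives $1=\|r\|^2+\|F\|^2\le CC_P(\Gamma\varepsilon+\varepsilon^2)$. Hence $T\le C\Gamma C_P$. \qed

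\subsection{Proof of Theorem~\ref{thm_gauss}}

The space $\mathcal K$ is $P$-invariant, and all centers have the same projection on $\mathcal K^\perp$. The energy of the motion in $\mathcal K^\perp$ is therefore conserved. This proves the first assertion.

Let $\mathcal K=\R^d$. Constants may now depend on the mixture. Theorem~\ref{thm_opt}(i) gives $T\ge1/(3\eta)$. The score is bounded, so Lemma~\ref{lem_transport} applies for some $L$. The argument for \eqref{eq_energy} then gives $T\ge c\eta$.

For the upper bound, let $f\in\Dom\rH$ be centered with $\|f\|=1$, and put $F=\Pi f$. It suffices to show that
\begin{equation}\label{eq_hautus}
\beta:=\|(\rH-\ii\omega)f\|+\|f-F\|\ge c .
\end{equation}
Indeed, with $\varepsilon=\|(\cA-\ii\omega)f\|$, inequality \eqref{eq_diss} gives $\beta\le\varepsilon+(1+\eta)\sqrt{\varepsilon/\eta}$. Then $\varepsilon\ge c/(\eta+\eta^{-1})$, and Lemma~\ref{lem_res}(a) applies.

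Write $z=(x,v)$, $z_i=(a_i,0)$ and $Z(x,v)=(v,-Px)$. The flow in regime $i$ is $\Phi_t^i(z)=z_i+e^{tZ}(z-z_i)$. It preserves $\mu_i=p_i\bar\mu$, and
\begin{equation}\label{eq_flow}
\|f_i\circ\Phi_t^i-e^{\ii\omega t}f_i\|_{L^2(\mu_i)}\le|t|\beta .
\end{equation}

\noindent\emph{Step 1: the tails.} Fix $i$ and a unit vector $\zeta\in\R^{2d}$, and consider the functions
\[
t\mapsto\big(P(a_j-a_i)\cdot(e^{tZ}\zeta)_x\big),\qquad j\in\M .
\]
They are trigonometric sums without constant term. If they all vanished identically, their derivatives at zero would make both components of $\zeta$ orthogonal to $P\mathcal K=\R^d$. So one of them is positive at some positive time. By compactness of the unit sphere, there are $t_0,c>0$ such that, for every $i$ and $\zeta$, their maximum exceeds $c$ on a subset of $[0,t_0]$ of measure at least $c$.

Now $\log(p_j/p_i)=(P(a_j-a_i)\cdot(x-a_i))+\text{const}$. Hence an orbit starting with $|z-z_i|\ge R$ spends time at least $c$, before $t_0$, in the set $\Omega_i=\{p_i\le Ce^{-cR}\}$. Using \eqref{eq_flow} and invariance of $\mu_i$,
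\begin{align*}
c\int_{|z-z_i|\ge R}|f_i|^2\der\mu_i&\le\int_0^{t_0}\!\!\int(\mathbf 1_{\Omega_i}\circ\Phi_t^i)\,|f_i|^2\der\mu_i\der t\\
&\le C\beta^2+C\int_{\Omega_i}|F|^2p_i\der\bar\mu\le C(\beta^2+e^{-cR}).
\end{align*}
We can therefore fix a ball $O$, independent of $f$ and $\omega$, with $\bar\mu(O)\ge1/2$ and $\|f\mathbf 1_{O^c}\|\le C\beta+1/10$.

\medskip\noindent\emph{Step 2: the bulk.} On any ball $O'$, each $\mu_i$ is comparable to Lebesgue measure. So \eqref{eq_flow} gives $\|F\circ\Phi_t^j-F\circ\Phi_t^i\|_{L^2(O')}\le C_{O'}\beta$ for $|t|\le1$. The difference $\Phi_t^j-\Phi_t^i$ is the constant vector $\xi_{ij}(t)=(I-e^{tZ})(z_j-z_i)$. After a change of variables, for every ball $O'$,
\begin{equation}\label{eq_shift}
\|F(\cdot+\xi)-F\|_{L^2(O')}\le C_{O'}\beta\qquad\text{for }\xi=\pm\xi_{ij}(t),\ |t|\le1 .
\end{equation}
The span of the vectors $\xi_{ij}'(t)$, $|t|<1$, contains all $Z^k(z_j-z_i)$ with $k\ge1$, so it is $\R^{2d}$. Choose $2d$ independent ones. By the inverse function theorem, sums of $4d$ vectors $\pm\xi_{ij}(t)$ cover a neighborhood of zero. By the triangle inequality, \eqref{eq_shift} extends to all $\xi\in O-O$, with a larger constant.

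Averaging over $\xi$ gives a number $m$ with $\|(F-m)\mathbf 1_O\|\le C\beta$. With Step~1, we get $\|f-m\mathbf 1_O\|\le C\beta+1/10$. Since $f$ is centered, $|m|\le2\|f-m\mathbf 1_O\|$. Thus $1=\|f\|\le C\beta+3/10$, which is \eqref{eq_hautus}. \qed

\section{Illustration}\label{sec_ex}

\paragraph{Gaussian kernel mixtures.} Take $\M=\R^d$ and $U(x;a)=|x-a|^2/2+W(a)$. Here $W$ is smooth, $e^{-W}$ is integrable and suitably normalized, and $-\frac12I_d\preceq\nabla^2W\preceq I_d$. The mixture may have any number of modes, of any depth.

The potential of $a$ given $x$ has Hessian between $\frac12I_d$ and $2I_d$, and $s=a-\Pi a$. The Cram\'er--Rao and Poincar\'e inequalities give $\frac12I_d\preceq J\preceq2I_d$ and
\[
\Pi|M:\nabla^2p/p|^2=\operatorname{Var}\big((s\cdot Ms)\mid x\big)\le2\,\Pi|(M+M^\top)s|^2\le16|M|^2 .
\]
So the assumptions hold for the heat-bath rates with $L=4$ and $\kappa=8$, as do the additional hypotheses of Corollary~\ref{cor_formula}. For $\phi=\pi/2$ we obtain $T\asymp T_*$ with absolute constants, for all $d$, $W$, $\eta$ and $\lambda$. If $W$ is convex, then so is $U$, and without refreshment $T\asymp\eta+C_P/\eta$.

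\paragraph{A finite mixture for any smooth target.} Let $\rho=e^{-U}$ with $\|\nabla^2U\|_{\rm op}\le1$. Take $\M=\{0,1,2\}^d$ and
\[
p_i(x)=\prod_{k=1}^d\frac{2+\cos(x_k+2\pi i_k/3)}6,\qquad U(x;i)=U(x)-\log p_i(x).
\]
The component Hessians have norm at most $2$, and $J$ is diagonal with entries in $[1/12,1/4]$. The entries of $\nabla^2p/p$ on and above the diagonal are orthogonal under $p(x)$. Their variances are at most $1/4$ on the diagonal and $1/16$ off it. So Assumption~\ref{as_mix} holds with $L=2$ and $\kappa=24$.

Resample each digit $i_k$ at rate $\eta\ge\sqrt2$, as in Section~\ref{sec_rules}, and never refresh the velocity. By Theorem~\ref{thm_equiv}, the relaxation time is within absolute constants of that of kinetic Langevin dynamics with friction $2/\eta$. One three-state switch per coordinate thus does the work of the Brownian noise.

\section{Concluding remarks}

For mixtures with non-degenerate Fisher information, choosing the speed of switching is the same problem, up to constants, as choosing the friction in kinetic Langevin dynamics. For log-concave targets this determines the order of the optimal rate. For all mixtures, the Gibbs sampler limits what a given switching rate can achieve.

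The following questions are not settled here.
\begin{itemize}
\item[(i)] Our results concern the continuous-time process. Corresponding bounds for the splitting schemes of \cite{Sha26}, uniform in the step size, remain to be proved.
\item[(ii)] Convergence is measured in $L^2$. An entropy version would give better bounds from a poor initial law.
\item[(iii)] When $J$ degenerates and $\lambda=0$, we have treated only Gaussian components with a common covariance, and the constants depend on the mixture. A general theory would have to follow $J$ along Hamiltonian trajectories.
\end{itemize}

\small
\begin{thebibliography}{MSWW26}
\bibitem[AG]{AG} Accelerated Gibbs: a dimension-free ballistic sampler for conditionally-conjugate models. arXiv:2612.45195.
\bibitem[BFLS22]{BFLS22} E.~Bernard, M.~Fathi, A.~Levitt and G.~Stoltz. Hypocoercivity with Schur complements. \emph{Ann. H. Lebesgue} 5, 2022.
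\bibitem[BH12]{BH12} Y.~Bakhtin and T.~Hurth. Invariant densities for dynamical systems with random switching. \emph{Nonlinearity} 25, 2012.
\bibitem[BLMZ15]{BLMZ15} M.~Bena\"im, S.~Le~Borgne, F.~Malrieu and P.-A.~Zitt. Qualitative properties of certain piecewise deterministic Markov processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 51, 2015.
\bibitem[BS17]{BS17} N.~Bou-Rabee and J.~M.~Sanz-Serna. Randomized Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.} 27, 2017.
\bibitem[CLW23]{CLW23} Y.~Cao, J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.} 247, 2023.
\bibitem[DLPD12]{DLPD12} P.~Dupuis, Y.~Liu, N.~Plattner and J.~D.~Doll. On the infinite swapping limit for parallel tempering. \emph{Multiscale Model. Simul.} 10, 2012.
\bibitem[DMS15]{DMS15} J.~Dolbeault, C.~Mouhot and C.~Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367, 2015.
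\bibitem[DNS15]{DNS15} W.~Dou, A.~Nitzan and J.~E.~Subotnik. Frictional effects near a metal surface. \emph{J. Chem. Phys.} 143, 2015.
\bibitem[EL24]{EL24} A.~Eberle and F.~L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041.
\bibitem[EL26]{EL26} A.~Eberle and F.~L\"orler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801.
\bibitem[HN05]{HN05} B.~Helffer and F.~Nier. \emph{Hypoelliptic Estimates and Spectral Theory for Fokker--Planck Operators and Witten Laplacians}. Lecture Notes in Math. 1862, Springer, 2005.
\bibitem[H\"or67]{Hor67} L.~H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Math.} 119, 1967.
\bibitem[JSTV04]{JSTV04} M.~Jerrum, J.-B.~Son, P.~Tetali and E.~Vigoda. Elementary bounds on Poincar\'e and log-Sobolev constants for decomposable Markov chains. \emph{Ann. Appl. Probab.} 14, 2004.
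\bibitem[Kat52]{Kat52} T.~Kato. Notes on some inequalities for linear operators. \emph{Math. Ann.} 125, 1952.
\bibitem[LW22]{LW22} J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem[LWK94]{LWK94} J.~S.~Liu, W.~H.~Wong and A.~Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} 81, 1994.
\bibitem[MLLV19]{MLLV19} A.~Martinsson, J.~Lu, B.~Leimkuhler and E.~Vanden-Eijnden. The simulated tempering method in the infinite switch limit with adaptive weight learning. \emph{J. Stat. Mech.}, 2019.
\bibitem[MSWW26]{MSWW26} S.~Mitra, V.~Srinivasan, X.~Wang and A.~Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902.
\bibitem[MW26]{MW26} P.~Monmarch\'e and L.~Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086.
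\bibitem[OP11]{OP11} M.~Ottobre and G.~A.~Pavliotis. Asymptotic analysis for the generalized Langevin equation. \emph{Nonlinearity} 24, 2011.
\bibitem[Pes73]{Pes73} P.~H.~Peskun. Optimum Monte-Carlo sampling using Markov chains. \emph{Biometrika} 60, 1973.
\bibitem[PSV21]{PSV21} G.~A.~Pavliotis, G.~Stoltz and U.~Vaes. Scaling limits for the generalized Langevin equation. \emph{J. Nonlinear Sci.} 31, 2021.
\bibitem[RS76]{RS76} L.~P.~Rothschild and E.~M.~Stein. Hypoelliptic differential operators and nilpotent groups. \emph{Acta Math.} 137, 1976.
\bibitem[SC12]{SC12} D.~A.~Sivak and G.~E.~Crooks. Thermodynamic metrics and optimal paths. \emph{Phys. Rev. Lett.} 108, 2012.
\bibitem[Sha26]{Sha26} A.~Sharma. Switching Hamiltonian Monte Carlo for sampling from mixture distributions. arXiv:2606.13234.
\bibitem[Tre25]{Tre25} M.~V.~Tretyakov. Sampling from mixture distributions based on regime-switching diffusions. \emph{SIAM J. Sci. Comput.} 47, 2025.
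\bibitem[Wei21]{Wei21} D.~Wei. Diffusion and mixing in fluid flow via the resolvent estimate. \emph{Sci. China Math.} 64, 2021.
\end{thebibliography}
\end{document}
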